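# Sharp Limits of Harmonic Variational Gaussian Processes via a Determinantal Birthday Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic variational Gaussian processes (HVGPs) owe their speed to a posterior that is independent across the Fourier components of a kernel. We determine what this independence costs in KL divergence when the number of inducing points is unrestricted. For symmetric input distributions the cost obeys an exact birthday identity, in which every harmonic draws a determinantal sample of the training set and the loss comes from collisions between the samples. For Matérn kernels of smoothness $\nu$ in $d$ dimensions, the divergence can vanish if and only if the input density is symmetric and $\nu>d/2$. The identity also gives an inexpensive correction to the variational bound, which recovers the log marginal likelihood for $\nu>d/4$. No correction that depends only on the orbits of the inputs can improve this threshold.

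## 1 Introduction

Sparse variational Gaussian processes (SVGPs) (Titsias, 2009) summarize a training set by inducing variables. Their error is well understood, and it can always be removed by adding inducing points (Burt et al., 2020). The difficulty is computational, since the cost is cubic in the number of these points.

Sun et al. (2021) reduce the cost using symmetry. They split a kernel that is invariant under a group of order $T$ into $T$ orthogonal harmonics, and fit an independent variational distribution to each. They justify the independence by showing that, for fixed inducing points and an invariant input distribution, the optimal covariance becomes block diagonal as the sample size $N$ grows. However, an accurate approximation needs more inducing points as $N$ grows. Each discarded correlation then shrinks while the number of such correlations increases. This leaves a basic question: *given symmetric inputs and as many inducing points as it likes, can an HVGP converge to the posterior?*

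In this paper, we answer the question by relating the smallest attainable KL divergence, which we call the *harmonic gap*, to a birthday problem. Each harmonic selects a random subset of the training points, whose expected size is its effective dimension. The gap is governed by the probability that these subsets are disjoint. As in the classical problem, collisions begin when the subsets reach size about $\sqrt N$.

For Matérn kernels we obtain the following picture.

| Input density | Smoothness | Harmonic gap | Corrected bound recovers $\log p(\mathbf y)$ |
|---|---|---|---|
| invariant | $\nu>d/2$ | tends to $0$ | yes |
| invariant | $\nu=d/2$ | tends to an explicit constant | yes |
| invariant | $d/4<\nu<d/2$ | order $N^{(d-2\nu)/(d+2\nu)}$ | yes |
| invariant | $\nu\le d/4$ | order $N^{(d-2\nu)/(d+2\nu)}$ | no orbit-based correction does |
| not invariant | any | order $N^{d/(d+2\nu)}$ | not applicable |

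## 2 Background

### 2.1 Harmonic Variational Gaussian Processes

Let $G$ be an abelian group of order $T\ge2$ acting on $\mathcal X$, with characters $\chi_0=1,\chi_1,\dots,\chi_{T-1}$. This covers the cyclic and multi-way transformations of Sun et al. (2021). Let $k$ be a real kernel with $k(gx,gx')=k(x,x')$. Its harmonics
$$k_t(x,x')=\frac1T\sum_{g\in G}\overline{\chi_t(g)}\,k(x,gx')$$
are Hermitian kernels that sum to $k$ and satisfy
$$k_t(gx,g'x')=\overline{\chi_t(g)}\,\chi_t(g')\,k_t(x,x').\tag{1}$$
The complex RKHS $\mathcal H$ of $k$ is the orthogonal sum of their RKHSs $\mathcal H_t=\{f\in\mathcal H: f\circ g=\overline{\chi_t(g)}f\text{ for all }g\}$.

To obtain real kernels, each character is grouped with its conjugate. We call the resulting index sets $b$ *blocks* and write $k_b=\sum_{t\in b}k_t$. We call $G$ a *sign group* if all its characters are real, so that every block is a singleton. Products of negations and flips are sign groups.

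We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le N$, where $f\sim\mathcal{GP}(0,k)$ and the noise is Gaussian. After rescaling, the noise variance is $1$. An HVGP writes $f=\sum_bf_b$ with independent $f_b\sim\mathcal{GP}(0,k_b)$, chooses inducing variables $\mathbf u_b=f_b(Z_b)$, and uses
$$q=\prod_b p(f_b\mid\mathbf u_b)\,\mathcal N(\mathbf u_b\mid\mu_b,\Sigma_b).$$
If $\mathcal L(q)$ is its evidence lower bound (ELBO), its KL divergence to the posterior is $\mathrm{KL}(q)=\log p(\mathbf y)-\mathcal L(q)$. We write $K,K_t,K_b$ for the Gram matrices on the training inputs.

### 2.2 Determinantal Point Processes

For a positive semidefinite $N\times N$ matrix $L$, a random set $S\sim\mathrm{DPP}(L)$ has probabilities $\det L_S/\det(I+L)$, where $L_S$ is the principal submatrix. It contains $i$ with probability $[L(I+L)^{-1}]_{ii}$.

Its membership indicators are negatively associated (Lyons, 2003, Theorem 8.1), and so are those of several independent DPPs taken together (Joag-Dev & Proschan, 1983). In particular, decreasing events that depend on disjoint sets of indicators satisfy $\Pr(\bigcap E_i)\le\prod\Pr(E_i)$.

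## 3 The Harmonic Gap

In this section we isolate the error caused by independence and identify it with a birthday problem. The results hold for every kernel and sample size. Proofs are in Appendix A.2.

### 3.1 The Cost of Independence

**Definition 3.1 (Harmonic Gap).** The harmonic gap $\Delta$ is the infimum of $\mathrm{KL}(q)$ over all HVGPs, with any number of inducing points.

For a set $J$ of harmonics, let
$$D_J=\sum_{t\in J}\log\det(I+K_t)-\log\det\Big(I+\sum_{t\in J}K_t\Big)\ \ge0 .$$
Here and below, we omit the subscript when $J$ contains all harmonics.

**Proposition 3.2 (Gap Formula).** For any inputs and observations,
$$\Delta=\tfrac12\Big(D-\sum_bD_b\Big).$$
In particular, $\Delta=D/2$ for sign groups. If all blocks use the same inducing points $Z$, the optimized divergences satisfy
$$\Delta\le\mathrm{KL}_{\rm HVGP}(Z)\le\Delta+\mathrm{KL}_{\rm SVGP}(Z).$$

This follows from the standard Gaussian mean-field calculation. It shows that $\Delta$ is the only obstacle to transferring KL guarantees from SVGPs to HVGPs.

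### 3.2 The Birthday Identity

For the rest of this section, the inputs are independent with $G$-invariant distributions. Let $\mathcal O$ denote the information in their orbits $Gx_1,\dots,Gx_N$. Taking an expectation given $\mathcal O$ means replacing each $x_i$ by $g_ix_i$ and averaging over independent uniform $g_i\in G$.

Let $S_t\sim\mathrm{DPP}(K_t)$ independently. By (1), the distribution of $S_t$ depends only on $\mathcal O$.

**Theorem 3.3 (Birthday Identity).** For every set $J$ of harmonics,
$$\mathbb E\big[e^{-D_J}\mid\mathcal O\big]=\Pr\big(S_t,\ t\in J,\text{ are pairwise disjoint}\mid\mathcal O\big).$$

For a sign group, the conditional mean of $e^{-2\Delta}$ is therefore the probability that no training point is selected twice. The proof expands a determinant and uses the orthogonality of characters separately at each input.

**An opening example.** Let $G$ act on itself and take $k(x,x')=\lambda T\,\mathbb 1[x=x']$. Each $K_t$ has rank one and constant diagonal, so $S_t$ becomes a single uniform index as $\lambda\to\infty$. If $n_x$ counts the inputs equal to $x$, the identity becomes
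$$\mathbb E\prod_{x\in G}\frac{Tn_x}{N}=\prod_{j=0}^{T-1}\Big(1-\frac jN\Big).$$
This is the probability that $T$ people have distinct birthdays in a year of $N$ days.

### 3.3 The Birthday Correction

Let $h_{ti}=[K_t(I+K_t)^{-1}]_{ii}$ be the probability that $i\in S_t$. Treating collisions at different training points as independent suggests the following estimate of $D_J$.

**Definition 3.4 (Birthday Correction).**
$$\Gamma_J=-\sum_{i=1}^N\log\left[\Big(1+\sum_{t\in J}\frac{h_{ti}}{1-h_{ti}}\Big)\prod_{t\in J}(1-h_{ti})\right],\qquad \widehat\Delta=\tfrac12\Big(\Gamma-\sum_b\Gamma_b\Big).$$

The expression in square brackets is the probability that at most one $S_t$ with $t\in J$ contains $i$.

**Corollary 3.5 (Exactness Criterion).** We have
$$1-\Gamma_J\le\mathbb E[e^{-D_J}\mid\mathcal O]\le e^{-\Gamma_J}.$$
Consequently, along any sequence of kernels, groups, invariant input distributions and sample sizes, $D_J\to0$ in probability if and only if $\Gamma_J\to0$ in probability.

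The upper bound is an equality when the $K_t$ are diagonal. The next theorem controls the error of the estimate whether or not the gap is small.

**Theorem 3.6 (Accuracy).** Let $h_i=\sum_th_{ti}$ and $\delta_J=\mathbb E[D_J\mid\mathcal O]-\Gamma_J$. For every $L\ge1$,
$$0\le\delta_J\le L\sum_i(3h_i^3+h_i^4)+e^{-L}\sum_ik(x_i,x_i)\,h_i .$$
Moreover,
$$\mathbb E\big[\,|D_J-\Gamma_J|\,\big|\,\mathcal O\big]\le\delta_J+\sqrt{8\delta_J}.$$

For small scores, $\Gamma\approx\sum_i\sum_{t<t'}h_{ti}h_{t'i}$ is of second order, while its bias is of third order up to a logarithm. The constants do not depend on $T$ or on the input dimension.

### 3.4 Computational Cost

Consider a sign group with $m$ inducing points per harmonic. The Nyström kernels
$$\tilde k_t(x,x')=k_t(x,Z_t)\,k_t(Z_t,Z_t)^{-1}k_t(Z_t,x')$$
satisfy (1), so the results above apply to their sum. For this kernel, $D/2$ is the difference between the optimal full-covariance ELBO on all $Tm$ inducing variables and the optimal HVGP ELBO $\mathcal L$; see (5) in the appendix.

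At the optimal $\Sigma_t$, the score $h_{ti}$ is the contribution of $\Sigma_t$ to the predictive variance at $x_i$, which the ELBO already evaluates. Thus $\Gamma$ costs $O(NT)$ additional operations. By comparison, using the full covariance raises the linear algebra cost from $O(NTm^2+Tm^3)$ to $O(NT^2m^2+T^3m^3)$.

The corrected objective remains a lower bound up to an exponential tail. Corollary 3.5 and Markov's inequality give, for $u\ge0$,
$$\Pr\big(\mathcal L+\Gamma/2>\log p(\mathbf y)+u\big)\le e^{-2u}.$$
This guarantee requires the hyperparameters and inducing points to be fixed or chosen from $\mathcal O$ alone.

## 4 Harmonic Gaps of Matérn Kernels

In this section we evaluate the gap and the accuracy of its correction. Proofs are in Appendix A.3.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain preserved by a fixed abelian group $G\subset O(d)$ of order $T\ge2$. The inputs are i.i.d. on $\Omega$, with a density $p$ that is continuous and positive on $\overline\Omega$. Its symmetrization is $\bar p(x)=T^{-1}\sum_gp(gx)$. For fixed $\nu,\theta,\beta>0$, the kernel is
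$$k(x,x')=\frac1{(2\pi)^d}\int\frac{\theta\,e^{i\omega^\top(x-x')}}{(\beta^2+|\omega|^2)^s}\,d\omega,\qquad s=\nu+\frac d2 .$$
Define
$$\alpha=\frac d{2\nu+d},\qquad c_\star=\frac{\theta^\alpha}{(2\pi)^d}\int\frac{d\omega}{1+|\omega|^{2s}},\qquad\rho=1-\sum_b\frac{|b|^2}{T^2}>0 .$$

### 4.1 The Threshold for the Posterior

**Theorem 4.1 (Phase Transition).** As $N\to\infty$, the following hold.

(a) If $p=\bar p$, then in probability
$$\frac{\Delta}{N^{2\alpha-1}}\to\frac{\rho\,c_\star^2}{4}\int_\Omega p^{2\alpha-1}.$$

(b) If $p\ne\bar p$, then $\Delta/N^\alpha$ lies between two positive constants with probability tending to one. For sign groups, in probability,
$$\frac{\Delta}{N^\alpha}\to\frac{c_\star}{2\alpha}\int_\Omega(\bar p^{\,\alpha}-p^\alpha).$$

Hence HVGPs can converge to the posterior in KL divergence if and only if $p$ is invariant and $\nu>d/2$.

Each $S_t$ has expected size of order $N^\alpha$, and $\nu=d/2$ is the smoothness at which this reaches $\sqrt N$. At that point the gap tends to $\rho c_\star^2|\Omega|/4$ for every invariant density. For example, take $k(x,x')=a\,e^{-|x-x'|/l}$ on $[-1,1]$, with noise variance $\sigma^2$ and the negation group. Then $\Delta\to a/(8l\sigma^2)$.

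The divergence in (a) concerns the joint distribution and the marginal likelihood. Individual predictions remain accurate. With $Z_b$ equal to the training set, the HVGP mean is exact, and Lemma A.4 shows that its predictive variances have vanishing relative error.

### 4.2 The Threshold for the Marginal Likelihood

The best HVGP ELBO equals $\log p(\mathbf y)-\Delta$, so recovering the log marginal likelihood from it amounts to estimating $\Delta$.

**Theorem 4.2 (Optimality of the Correction).** Let $p=\bar p$ and
$$\tau_N=N^{3\alpha/2-1}=N^{(d-4\nu)/(2d+4\nu)}.$$

(a) $\mathbb E|\Delta-\widehat\Delta|=O(\tau_N+\tau_N^2)$.

(b) There is $c>0$ such that every sequence of $\mathcal O$-measurable estimates $\widetilde\Delta$ satisfies
$$\liminf_{N\to\infty}\Pr\big(|\Delta-\widetilde\Delta|\ge c\,\tau_N\big)\ge\frac1{144T^2}.$$

For $\nu>d/4$, the birthday correction is therefore consistent and has the best rate among orbit-based corrections. For $\nu\le d/4$, none is consistent. Part (b) covers every function of the spectra and leverage scores of the separate $K_t$. It does not cover methods that multiply matrices from different harmonics.

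The regression experiments of Sun et al. (2021) use $\nu=3/2$. With that kernel and an invariant density, the gap vanishes for $d\le2$, has a positive limit for $d=3$, and diverges for $d\ge4$. The corrected bound is consistent exactly for $d\le5$.

## 5 Related Works

The closest result is Theorem 4.2 of Sun et al. (2021), on asymptotic block diagonality with fixed inducing points. It gives no rate and does not treat a growing inducing set. Burt et al. (2020) and Nieman et al. (2022) allow the inducing set to grow but keep a full covariance, so the harmonic gap does not arise. Titsias (2025) and Bui et al. (2025) tighten the ELBO by terms attached to individual data points. Their terms address the Nyström residual and vanish with it.

The determinant formula for a factorized Gaussian approximation is standard; see Margossian & Saul (2023). It has the form of the statistic of Wilks (1935) for independence between blocks, where the scale "dimension squared over sample size" already appears. For linear regression, Mukherjee & Sen (2022) give conditions under which mean field is correct to leading order, and Qiu (2023) shows its failure in a proportional regime. Odgers et al. (2026) and Harvey et al. (2026) study its effect on predictive variances and hyperparameters. Our results concern infinite-dimensional blocks and decide when the unnormalized divergence vanishes.

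Averaging determinants over random signs goes back to Godsil & Gutman (1981), and expected determinants are central to Marcus et al. (2015). The sum over disjoint sets in Theorem 3.3 is a mixed determinant (Borcea & Brändén, 2008). Such sums arise from random pavings in Leake & Ravichandran (2016). We borrow this algebraic device; to our knowledge, its connection to variational error is new.

Our Matérn analysis uses the leverage score asymptotics of Pauwels et al. (2018), which we show to divide equally among the harmonics. The log-determinant asymptotics behind Theorem 4.1(b) are a sampled form of the eigenvalue law of Widom (1963).

## 6 Conclusion

We identified the cost of harmonic independence with a birthday problem for determinantal point processes. This gave a finite-sample correction to the ELBO and two sharp Matérn thresholds, $d/2$ for the posterior and $d/4$ for the corrected marginal likelihood. The analysis assumes Gaussian noise. We have not studied, theoretically or experimentally, the effect of optimizing hyperparameters with the corrected objective.

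## A Proofs

Write $f^*f'$ for the inner product of $\mathcal H$. Let $P_t$ be the projection onto $\mathcal H_t$, let $P_J=\sum_{t\in J}P_t$, and let $\mathcal H_b=P_b\mathcal H$. Put $\phi(x)=k(\cdot,x)$ and $\phi_t(x)=P_t\phi(x)$. Then $f(x)=\phi(x)^*f$ and $\phi_t(gx)=\chi_t(g)\phi_t(x)$. Define
$$A=\sum_i\phi(x_i)\phi(x_i)^*,\qquad\bar A=\sum_tP_tAP_t,\qquad\bar B=I+\bar A .$$
In the Matérn arguments, $c$ and $C$ denote positive constants independent of $N$, which may change from line to line.

### A.1 Lemmas

**Lemma A.1 (Block Gap).** For a real positive definite matrix $B$ with diagonal blocks $B_b$, let
$$\gamma(B)=\tfrac12\Big(\sum_b\log\det B_b-\log\det B\Big).$$

(i) The minimum of $\mathrm{KL}(q\,\|\,\mathcal N(\mu,B^{-1}))$ over Gaussians with block diagonal covariance is $\gamma(B)$. It is attained at mean $\mu$ and covariances $B_b^{-1}$.

(ii) If $R$ is block diagonal with full column rank, then $\gamma(R^\top BR)\le\gamma(B)$.

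*Proof.* For mean $\mu'$ and covariances $\Sigma_b$, twice the divergence is
$$(\mu'-\mu)^\top B(\mu'-\mu)+\sum_b\big(\operatorname{tr}(B_b\Sigma_b-I)-\log\det\Sigma_b\big)-\log\det B .$$
Minimizing each term gives (i). Since $\gamma(B)=\mathrm{KL}(\mathcal N(0,B)\,\|\,\mathcal N(0,\bigoplus_bB_b))$, data processing under $R^\top$ gives (ii). ∎

For the next lemma, set
$$a_{ti}=\bar B^{-1/2}\phi_t(x_i),\quad a_i=\sum_ta_{ti},\quad M_i=\sum_ta_{ti}a_{ti}^*,\quad Y_i=a_ia_i^*-M_i=\sum_{t\ne t'}a_{ti}a_{t'i}^* .$$
Let $Y=\sum_iY_i$ and $Y_J=P_JYP_J$. Because $\bar B$ commutes with each $P_t$, we have $a_{ti}\in\mathcal H_t$ and $\|a_{ti}\|^2=h_{ti}$. Also $\sum_iM_i\preceq I$ and
$$I+Y=\bar B^{-1/2}(I+A)\bar B^{-1/2}.$$
Cauchy–Schwarz gives $A\preceq T\bar A$, so $\|Y\|\le T$. Sylvester's determinant identity and $\operatorname{tr}Y_J=0$ give
$$D_J=\operatorname{tr}\big[Y_J-\log(I+Y_J)\big]\ge0.\tag{2}$$

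**Lemma A.2 (Moments).** For independent inputs with invariant distributions,
$$\mathbb E\big[\operatorname{tr}(Y_J^2/2-Y_J^3/3)\mid\mathcal O\big]\le\Gamma_J,\qquad\mathbb E[\operatorname{tr}Y_J^4\mid\mathcal O]\le\sum_i(3h_i^3+h_i^4),$$
$$\mathbb E\big[\operatorname{tr}\big(Y_J^2(I+Y_J)^{-1}\big)\mid\mathcal O\big]\le\sum_ik(x_i,x_i)h_i .$$

*Proof.* We treat the full set of harmonics. For general $J$, restrict every sum over $t$ to $J$, which only decreases $h_i$ and $k(x_i,x_i)$. All expectations are conditional on $\mathcal O$. Then $\bar B$ and $M_i$ are fixed, and the $Y_i$ are independent and centered.

Let $n_i$ be the number of sets $S_t$ containing $i$. Orthogonality of the $\mathcal H_t$ gives
$$\operatorname{tr}Y_i^2=\sum_{t\ne t'}h_{ti}h_{t'i}=2\,\mathbb E\binom{n_i}2,\qquad\operatorname{tr}Y_i^3=\sum_{t,t',t''\text{ distinct}}h_{ti}h_{t'i}h_{t''i}=6\,\mathbb E\binom{n_i}3 .$$
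Mixed terms in $Y^2$ and $Y^3$ have mean zero. Since $\binom n2-2\binom n3\le\mathbb 1[n\ge2]$, the first expectation is at most $\sum_i\Pr(n_i\ge2)\le\Gamma$.

Next, $\mathbb EY_i^2=h_iM_i-M_i^2\preceq h_iM_i$ and $\operatorname{tr}Y_i^4\le(\operatorname{tr}Y_i^2)^2\le h_i^4$. Using $\operatorname{tr}(Y_iY_jY_iY_j)\le\operatorname{tr}(Y_i^2Y_j^2)$, we obtain
$$\mathbb E\operatorname{tr}Y^4\le\sum_ih_i^4+3\sum_{i,j}h_ih_j\operatorname{tr}(M_iM_j).$$
The inequalities $h_ih_j\le(h_i^2+h_j^2)/2$ and $\sum_jM_j\preceq I$ bound the double sum by $\sum_ih_i^3$.

Finally, $(I+Y)^{-1}=\bar B^{1/2}(I+A)^{-1}\bar B^{1/2}\preceq\bar B$. The third expectation is therefore at most
$$\mathbb E\operatorname{tr}(\bar BY^2)\le\sum_ih_i\operatorname{tr}(\bar BM_i)=\sum_ih_i\,k(x_i,x_i).\qquad∎$$

The remaining lemmas use the setting of Section 4, where
$$\|f\|^2=(2\pi)^{-d}\theta^{-1}\int(\beta^2+|\omega|^2)^s|\hat f(\omega)|^2d\omega .$$
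For $w\in\{p,\bar p\}$ and real $n>0$, let $\mathcal C_w=\int_\Omega\phi\phi^*w$, $r=n^{-1/(2s)}$, and
$$\mathcal E_n^w(f)=\|f\|^2+n\int_\Omega|f|^2w,\qquad\ell_n^w(x)=\sup_{f\ne0}\frac{|f(x)|^2}{\mathcal E_n^w(f)}=\phi(x)^*(I+n\mathcal C_w)^{-1}\phi(x).$$
Let $\ell_{t,n}$ be the supremum restricted to $\mathcal H_t$, with $w=\bar p$. Since $\mathcal C_{\bar p}=\sum_tP_t\mathcal C_pP_t$ is block diagonal, $\sum_t\ell_{t,n}=\ell_n^{\bar p}$.

**Lemma A.3 (Leverage).** Fix $0<\kappa<\min(1,\nu)$.

(i) For all $n>0$, $x,x'\in\Omega$ and $f\in\mathcal H$,
$$|f(x)|^2\le Cn^{\alpha-1}\mathcal E_n^w(f),\qquad|f(x)-f(x')|^2\le Cn^{\alpha-1}\big(|x-x'|/r\big)^{2\kappa}\mathcal E_n^w(f).$$

(ii) For almost every $x\in\Omega$, as $n\to\infty$,
$$n^{1-\alpha}\ell_n^w(x)\to c_\star w(x)^{\alpha-1},\qquad n^{1-\alpha}\ell_{t,n}(x)\to T^{-1}c_\star\,\bar p(x)^{\alpha-1}.$$

*Proof.* (i) Stein's extension operator is bounded on $L^2$ and on all integer Sobolev spaces (Stein, 1970, Chapter VI), hence on $H^s$ by interpolation. The extension $F$ of $f|_\Omega$ thus satisfies $\int(n+|\omega|^{2s})|\hat F|^2\le C\mathcal E_n^w(f)$. Both bounds follow from Fourier inversion and Cauchy–Schwarz, using $|e^{i\omega^\top x}-e^{i\omega^\top x'}|\le2(|\omega||x-x'|)^\kappa$ and
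$$\int\frac{|\omega|^{2u}}{n+|\omega|^{2s}}d\omega=C_un^{\alpha-1}r^{-2u},\qquad u\in\{0,\kappa\}.$$

(ii) The first limit is Corollary 1 of Pauwels et al. (2018) with regularization parameter $1/n$. It holds wherever $w$ is continuous and positive.

For the second, take $x$ with $T$ distinct images under $G$, which excludes only finitely many proper subspaces. For $F\in C_c^\infty(\mathbb R^d)$ with $F(0)=1$, put
$$F_r(y)=F((y-x)/r),\qquad f=\sum_g\overline{\chi_t(g)}\,F_r\circ g^{-1}\in\mathcal H_t .$$
For small $r$ the summands have disjoint supports in $\Omega$, and $f(x)=1$.

Expand $\mathcal E_n^{\bar p}(f)$ and divide by $nr^d=n^{1-\alpha}$. By a change of variables, each of the $T$ diagonal terms tends to
$$e(F)=(2\pi)^{-d}\int\big(\theta^{-1}|\omega|^{2s}+\bar p(x)\big)|\hat F|^2d\omega .$$
The off-diagonal $L^2$ terms are zero. The off-diagonal RKHS terms are constant multiples of
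$$\int(\beta^2r^2+|\omega|^2)^s\,\hat F(\omega)\overline{\hat F(g^{-1}\omega)}\,e^{-i\omega^\top(x-gx)/r}d\omega,\qquad gx\ne x .$$
These tend to zero by dominated convergence and the Riemann–Lebesgue lemma. Hence $\liminf n^{1-\alpha}\ell_{t,n}(x)\ge1/(Te(F))$.

Cauchy–Schwarz and the density of $C_c^\infty$ in $H^s$ give
$$\sup_F\frac1{e(F)}=(2\pi)^{-d}\int\frac{d\omega}{\theta^{-1}|\omega|^{2s}+\bar p(x)}=c_\star\bar p(x)^{\alpha-1}.$$
The resulting $T$ lower bounds add up to the limit of $n^{1-\alpha}\sum_t\ell_{t,n}(x)$. Each is therefore the limit of its own term. ∎

From now on, $\eta=N^{\alpha-1}$, $\epsilon=\eta^{1/3}$ and $r=N^{-1/(2s)}$. Note that $Nr^d=1/\eta$ and $\tau_N^2=N\eta^3$.

**Lemma A.4 (Concentration).** There is an event $\mathcal G$, whose complement has probability smaller than any power of $1/N$, on which
$$\pm(A-N\mathcal C_p)\preceq\epsilon(I+N\mathcal C_p),\qquad\pm(\bar A-N\mathcal C_{\bar p})\preceq\epsilon(I+N\mathcal C_{\bar p}).$$

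*Proof.* We use Tropp (2015, Theorem 7.7.1), applied with both signs. If independent centered Hermitian $X_i$ satisfy $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$, then for $u>\|V\|^{1/2}+R/3$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Ru/3}\Big).$$
The inequality passes to trace class operators through increasing finite-dimensional compressions.

Let $\Lambda=I+N\mathcal C_p$ and $X_i=\Lambda^{-1/2}(\phi(x_i)\phi(x_i)^*-\mathcal C_p)\Lambda^{-1/2}$. By Lemma A.3(i), we may take $R=C\eta$ and $V=R\,N\mathcal C_p\Lambda^{-1}$. For large $N$, the choice $u=\epsilon$ gives failure probability at most $CN\exp(-c\eta^{-1/3})$. Applying the positive map $M\mapsto\sum_tP_tMP_t$ to the first inequality gives the second. ∎

On $\mathcal G$ and for large $N$, it follows uniformly in $t$ and $i$ that
$$h_{ti}=(1+O(\epsilon))\,\ell_{t,N}(x_i)\le C\eta,\qquad\text{and}\qquad\|Y\|\le3\epsilon\ \text{ if }p=\bar p.\tag{3}$$
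We also use the following consequence of dominated convergence and the law of large numbers. If $F_N\to F$ almost everywhere and the $F_N$ are uniformly bounded, then
$$\frac1N\sum_iF_N(x_i)\to\int_\Omega Fp\quad\text{in probability}.\tag{4}$$

### A.2 Proofs for Section 3

**Proof of Proposition 3.2.** Let $V=(V_b)$ be finite-dimensional spaces of real functions with $V_b\subset\mathcal H_b$. Let $\Phi_b$ contain the values at the inputs of an orthonormal basis of $V_b$, and let $\Phi$ be the concatenation of the $\Phi_b$. Then $B=I+\Phi^\top\Phi$ is the Gram matrix of the form $f^*(I+A)f$. By Lemma A.1(ii), $\gamma(V):=\gamma(B)$ can be computed in any bases of the $V_b$, and it increases when they are enlarged.

If each $V_b$ contains all $k_b(\cdot,x_i)$, then $\Phi_b\Phi_b^\top=K_b$. Sylvester's identity then gives $\gamma(V)=\frac12(D-\sum_bD_b)$. This is consequently the largest possible value of $\gamma(V)$.

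For an HVGP, take $V_b=\operatorname{span}\{k_b(\cdot,z):z\in Z_b\}$, and let $\mathbf w$ be the whitened inducing variables. Completing the square gives
$$\mathcal L(q)=\mathcal L^\star-\mathrm{KL}\big(q(\mathbf w)\,\|\,\mathcal N(B^{-1}\Phi^\top\mathbf y,B^{-1})\big).$$
Here $\mathcal L^\star=\log\mathcal N(\mathbf y\mid0,I+\Phi\Phi^\top)-\frac12\operatorname{tr}(K-\Phi\Phi^\top)$ is the optimal full-covariance ELBO. By Lemma A.1(i),
$$\min_{\mu_b,\Sigma_b}\mathrm{KL}(q)=\big[\log p(\mathbf y)-\mathcal L^\star\big]+\gamma(V).\tag{5}$$

Adding inducing points enlarges the variational family, so in the infimum we may assume that every $Z_b$ contains the inputs. The bracket then vanishes. This proves the formula for $\Delta$ and shows that
$$\gamma(V)\le\Delta\quad\text{for all }V.\tag{6}$$
Finally, if every $Z_b=Z$, then $f(Z)=\sum_b\mathbf u_b$. The full-covariance family thus contains the SVGP family on $Z$, and the bracket in (5) is at most $\mathrm{KL}_{\rm SVGP}(Z)$. ∎

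**Proof of Theorem 3.3.** Expanding into principal minors and then into permutations,
$$\det\Big(I+\sum_{t\in J}K_t\Big)=\sum_{S\subset[N]}\ \sum_{\ell:S\to J}\ \sum_{\pi\in\mathrm{Sym}(S)}\operatorname{sgn}(\pi)\prod_{i\in S}k_{\ell(i)}(x_i,x_{\pi(i)}).$$
By (1), replacing each $x_i$ by $g_ix_i$ multiplies a term by
$$\prod_{i\in S}\overline{\chi_{\ell(i)}(g_i)}\,\chi_{\ell(\pi^{-1}(i))}(g_i).$$
The average of this factor is $1$ if $\ell\circ\pi=\ell$ and $0$ otherwise. The surviving permutations are those preserving every set $U_t=\ell^{-1}(t)$. Summing over them gives
$$\mathbb E\Big[\det\Big(I+\sum_{t\in J}K_t\Big)\,\Big|\,\mathcal O\Big]=\sum_{(U_t)\text{ pairwise disjoint}}\ \prod_{t\in J}\det(K_t)_{U_t}.$$
Dividing by $\prod_{t\in J}\det(I+K_t)$, which is $\mathcal O$-measurable by (1), proves the identity. ∎

**Proof of Corollary 3.5.** Let $\xi_i$ be the conditional probability that $i$ lies in at least two of the $S_t$ with $t\in J$. Then $\Gamma_J=-\sum_i\log(1-\xi_i)$. By the union bound, the probability of disjointness is at least $1-\sum_i\xi_i\ge1-\Gamma_J$.

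The events "no collision at $i$" are decreasing and depend on disjoint sets of indicators. Negative association therefore bounds the same probability above by $\prod_i(1-\xi_i)=e^{-\Gamma_J}$. Taking expectations,
$$\mathbb E(1-e^{-\Gamma_J})\le\mathbb E(1-e^{-D_J})\le\mathbb E\min(1,\Gamma_J).$$
Since $D_J$ and $\Gamma_J$ are nonnegative, the equivalence follows. ∎

**Proof of Theorem 3.6.** We first show that, for $x>-1$ and $L\ge1$,
$$x-\log(1+x)\le\frac{x^2}2-\frac{x^3}3+Lx^4+e^{-L}\frac{x^2}{1+x}.$$
For $x\ge0$, the remainder after the cubic term is at most $x^4/4$. For $-1<x<0$, it equals
$$\sum_{j\ge4}\frac{|x|^j}{j}\le x^4\Big(\frac14+\log\frac1{1+x}\Big),$$
and we apply $\log y\le L-1+e^{-L}y$ and $x^4\le x^2$. Summing the inequality over the eigenvalues of $Y_J$ and using (2) and Lemma A.2 gives the upper bound on $\delta_J$.

Let $X=D_J-\Gamma_J$ and condition on $\mathcal O$. Corollary 3.5 gives $\mathbb Ee^{-X}\le1$, so $\delta_J=\mathbb EX\ge0$ by Jensen's inequality. Writing $X_-=\max(-X,0)$, we have
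$$\tfrac12\mathbb EX_-^2\le\mathbb E(e^{-X}-1+X)\le\delta_J .$$
Hence $\mathbb E|X|=\mathbb EX+2\mathbb EX_-\le\delta_J+\sqrt{8\delta_J}$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.2(a).** The polynomial $x^2/2-x^3/3+x^4$ is nonnegative everywhere and dominates $x-\log(1+x)$ on $[-\frac12,\frac12]$. Also $D_J\le\operatorname{tr}K=O(N)$. For large $N$, (2) and (3) therefore give
$$D_J\le\operatorname{tr}\big(Y_J^2/2-Y_J^3/3+Y_J^4\big)+CN\,\mathbb 1_{\mathcal G^c}.$$
We have $h_i\le C\eta$ on $\mathcal G$ and $h_i\le T$ always. Lemma A.2 thus yields $\mathbb E\delta_J=O(N\eta^3)=O(\tau_N^2)$. By Theorem 3.6 and Jensen's inequality, $\mathbb E|D_J-\Gamma_J|=O(\tau_N+\tau_N^2)$. Applying this to the full set and to each block proves the claim. ∎

**Proof of Theorem 4.1(a).** On $\mathcal G$, expanding Definition 3.4 gives
$$\Gamma_J=\sum_i\sum_{t<t'\in J}h_{ti}h_{t'i}+O(N\eta^3).$$
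By (3), (4) and Lemma A.3,
$$\frac{\Gamma_J}{N\eta^2}\to\binom{|J|}2\frac{c_\star^2}{T^2}\int_\Omega p^{2\alpha-1}.$$
Since $\binom T2-\sum_b\binom{|b|}2=\rho T^2/2$ and $N\eta^2=N^{2\alpha-1}$, the claimed limit holds for $\widehat\Delta$. It holds for $\Delta$ by Theorem 4.2(a), because $(\tau_N+\tau_N^2)/(N\eta^2)=N^{-\alpha/2}+\eta\to0$. ∎

**Proof of Theorem 4.1(b).** We start from
$$\log\det(I+A)=\sum_i\int_0^1\phi(x_i)^*(I+uA)^{-1}\phi(x_i)\,du .$$
On $\mathcal G$, we have $\pm u(A-N\mathcal C_p)\preceq\epsilon(I+uN\mathcal C_p)$ for all $u\in(0,1]$. The integrand is therefore $(1+O(\epsilon))\ell^p_{uN}(x_i)$. By Lemma A.3, $N^{1-\alpha}\int_0^1\ell^p_{uN}\,du$ is uniformly bounded and converges almost everywhere to $c_\star p^{\alpha-1}/\alpha$. Then (4) gives
$$N^{-\alpha}\log\det(I+A)\to\frac{c_\star}\alpha\int_\Omega p^\alpha .$$
The same integral formula holds for $\bar A$, since $(I+u\bar A)^{-1}$ is block diagonal. Its limit is $\frac{c_\star}\alpha\int\bar p^{\,\alpha-1}p=\frac{c_\star}\alpha\int\bar p^{\,\alpha}$.

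Now $D=\log\det(I+\bar A)-\log\det(I+A)$, and $\Delta\le D/2$ with equality for sign groups. This proves the stated limit and the general upper bound.

For the lower bound, choose $x_0\in\Omega$ with $T$ distinct images such that $g\mapsto p(gx_0)$ is not constant. Some nontrivial character has a nonzero coefficient in this function; let $b$ be its block. Taking $\zeta$ to be plus or minus its real or imaginary part, we obtain
$$\sum_g\zeta(g)p(gx)\ge c$$
on a ball $U\subset\Omega$ around $x_0$ whose images under $G$ are disjoint.

Fix a nonzero real $F\in C_c^\infty$. Place $M\ge cr^{-d}=cN^\alpha$ bumps $F((\cdot-z_j)/r)$ with disjoint supports in $U$. For $v\in\mathbb R^M$, let $F_v$ be their linear combination with coefficients $v$, and put
$$f_v=\sum_gF_v\circ g^{-1}\in\mathcal H_0,\qquad f'_v=\sum_g\zeta(g)F_v\circ g^{-1}\in\mathcal H_b .$$
Disjointness gives $\|F_v\|_{H^j}^2\le C_jr^{d-2j}|v|^2$ for integers $j\ge0$, and interpolation gives the same bound for $j=s$. Thus $\mathcal E_N^p(f_v)$ and $\mathcal E_N^p(f'_v)$ are at most $CNr^d|v|^2$. Since $\mathcal H_0\perp\mathcal H_b$,
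$$f_v^*(I+N\mathcal C_p)f'_v=N\int_UF_v(x)^2\sum_g\zeta(g)p(gx)\,dx\ge cNr^d|v|^2 .$$

On $\mathcal G$, replacing $N\mathcal C_p$ by $A$ changes each of these three quantities by $O(\epsilon Nr^d|v|^2)$. So the Gram matrix of $I+A$ on these two spaces has diagonal blocks $B_1,B_2\preceq CNr^dI$, and its off-diagonal block satisfies $v^\top B_{12}v\ge cNr^d|v|^2$. All $M$ singular values $\sigma_j$ of $B_1^{-1/2}B_{12}B_2^{-1/2}$ are therefore at least a positive constant. By (6),
$$\Delta\ge-\tfrac12\sum_j\log(1-\sigma_j^2)\ge cN^\alpha.\qquad∎$$

**Proof of Theorem 4.2(b).** We isolate a quadratic term in $\Delta$ that the orbits cannot predict. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=-x^2/\max(1+x,\frac12)$. Then $|\psi'(x)|\le2x^2$ everywhere, and $\psi(x)=x-\log(1+x)-x^2/2$ for $|x|\le\frac12$.

Expanding $\operatorname{tr}Y_J^2$ in (2) gives, on $\mathcal G$ and for large $N$,
$$2\Delta=W+Q+R .$$
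Here $W$ collects the terms with $i=j$ and is $\mathcal O$-measurable, $R=\operatorname{tr}\psi(Y)-\sum_b\operatorname{tr}\psi(Y_b)$, and
$$Q=\sum_{i<j}Q_{ij},\qquad Q_{ij}=\sum_{t,t'\text{ in different blocks}}(a_{ti}^*a_{tj})\,\overline{(a_{t'i}^*a_{t'j})}\ \in\mathbb R .$$

*The remainder fluctuates little.* Resampling $g_i$ changes $Y$ to an operator $Y'$ at trace-norm distance at most $2h_i$. Integrating the derivative along the segment between them, each $\operatorname{tr}\psi(Y_J)$ changes by at most $4h_i\max(\|Y\|,\|Y'\|)^2$. Apply the Efron–Stein inequality given $\mathcal O$, using (3) on $\mathcal G$ and the bounds $h_i,\|Y\|\le T$ elsewhere. This yields
$$\mathbb E\big(R-\mathbb E[R\mid\mathcal O]\big)^2\le C\,\mathbb E\Big[\|Y\|^4\sum_ih_i^2\Big]=O(N\eta^2\epsilon^4)=o(\tau_N^2).\tag{7}$$

*The quadratic term has variance at least of order $\tau_N^2$.* Given $\mathcal O$, each $Q_{ij}$ depends only on $g_i^{-1}g_j$ and averages to zero over either variable. The $Q_{ij}$ are therefore orthogonal, and the observed value of each has conditional probability at least $1/T$. Hence
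$$\mathbb E[Q^2\mid\mathcal O]\ge\frac1T\sum_{i<j}Q_{ij}^2 .$$

By (3), (4) and Lemma A.3(ii), there is $c_0>0$ such that, with probability tending to one, at least $N/2$ indices $i$ satisfy $\min_th_{ti}\ge c_0\eta$. Take such an $i$ and any $j\ne i$ with $|x_j-x_i|\le\lambda r$. On $\mathcal G$, Lemma A.3(i) gives
$$\|a_i-a_j\|^2=\sup_{f\ne0}\frac{|f(x_i)-f(x_j)|^2}{f^*\bar Bf}\le C\eta\lambda^{2\kappa},$$
so $|a_{ti}^*a_{tj}-h_{ti}|\le C\eta\lambda^\kappa$. For a sufficiently small fixed $\lambda$, this implies $Q_{ij}\ge c_0^2\eta^2$.

Since $\Omega$ is Lipschitz and $p$ is bounded below, every ball of radius $\lambda r$ centered in $\Omega$ has probability at least $cr^d$. A Chernoff bound and a union bound show that, with probability tending to one, every input has at least $cNr^d=c/\eta$ other inputs in its ball. With probability tending to one, we conclude that
$$\mathbb E[Q^2\mid\mathcal O]\ge c\,N\eta^{-1}\eta^4=c\,\tau_N^2.\tag{8}$$

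*Anti-concentration.* Let $F=Q+W+\mathbb E[R\mid\mathcal O]-2\widetilde\Delta$. Given $\mathcal O$, this is a sum of functions of at most two of the independent variables $g_i$, each uniform on $T$ values. Such a function satisfies $\|F\|_4\le3\sqrt T\,\|F\|_2$ (O'Donnell, 2014, Theorem 10.21).

Since $Q$ is conditionally centered, $\mathbb E[F^2\mid\mathcal O]\ge\mathbb E[Q^2\mid\mathcal O]$. The Paley–Zygmund inequality gives
$$\Pr\Big(F^2\ge\tfrac14\mathbb E[Q^2\mid\mathcal O]\ \Big|\ \mathcal O\Big)\ge\frac{(3/4)^2}{81T^2}=\frac1{144T^2}.$$
By (7), $2(\Delta-\widetilde\Delta)-F$ is $o(\tau_N)$ in probability. Together with (8), this proves the claim. ∎
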